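# NO-GAP SECOND-ORDER ANALYSIS OF FOKKER–PLANCK ENSEMBLE OPTIMAL CONTROL PROBLEMS IN ALL DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fokker–Planck ensemble control problems with box-constrained space-time controls are studied on bounded Lipschitz domains of any dimension $n$. The drift and running cost are affine in the control, the coefficients are bounded and measurable, the diffusion is uniformly elliptic, and the initial density is bounded. The control cost is a positive multiple of the squared $H^s$-norm, $0\le s\le1$. The terminal observation lies in $L^2$ if $s=0$, and in $L^r$ with $r=\max\{2,n/(2s)\}$ if $s>0$. At a stationary control, positivity of the second derivative on the critical cone is shown to be equivalent to quadratic growth, and also to local optimality combined with a linear error bound. Growth and error bound hold for all admissible controls whose densities are $L^1$-close to the reference density. For $s=0$, this is true although the second derivative may be unbounded on the control space.

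**Mathematics Subject Classification.** 35Q84, 35Q93, 49K20, 49K40.

*Keywords and phrases:* Fokker–Planck equation, ensemble optimal control, second-order conditions, quadratic growth, strong local minimum.

## 1. Introduction

This work concerns second-order optimality conditions for the feedback control of ensembles of diffusion processes. In the approach of R.W. Brockett [8], one steers the probability density function (PDF) of the ensemble and measures performance by expected values. For a process
$$\mathrm dX_t=B[u](t,X_t)\,\mathrm dt+\sigma(t,X_t)\,\mathrm dW_t$$
confined by reflection to a domain $\Omega\subset\mathbb R^n$, the PDF solves the Fokker–Planck (FP) problem
$$\partial_tp=\operatorname{div}\big(a\nabla p-p\,b[u]\big),\qquad \big(a\nabla p-p\,b[u]\big)\cdot\hat n=0\ \text{ on }\partial\Omega,\qquad p(0)=p_0. \tag{1.1}$$
Here $a=\frac12\sigma\sigma^\top$ and $b_i[u]=B_i[u]-\sum_j\partial_{x_j}a_{ij}$. We take $b[u]=Mu+c$ and $\mathcal R[u]=\alpha\cdot u+\beta$, and minimize
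$$J(p,u)=\int_0^T\!\!\int_\Omega\mathcal R[u]\,p\,\mathrm dx\,\mathrm dt+\int_\Omega\mathcal T\,p(T)\,\mathrm dx+\frac\gamma2\|u\|_H^2,\qquad\gamma>0, \tag{1.2}$$
over box-constrained controls $u=u(t,x)$ in a Hilbert space $H$.

First-order conditions for FP problems with space-time controls are available in many settings; see, *e.g.*, [1, 7, 15, 18]. Second-order conditions for controls depending only on time are due to M.S. Aronna and F. Tröltzsch [2]. The work closest to ours is that of J. Körner and A. Borzì [17]; see also the thesis [16]. Their main result (Theorem 7.2 and Corollary 7.6 of [17]) concerns $n\le3$, $H=H^1$ in space and time, bounded $p_0$ and $\mathcal T\in L^2$. It states that positivity of the second derivative on the critical cone of a stationary control implies quadratic growth in a small $H^1$-ball. The authors explain that their method does not reach the $L^2$-cost, and their necessary second-order condition is stated for $\gamma=0$ only.

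Under the assumptions listed below, Theorem 5.4 contains this result and improves it in four respects.

* It covers the $L^2$-cost, in every dimension and for every $\mathcal T\in L^2$.
* It covers the $H^1$-cost in every dimension, for $\mathcal T\in L^r$ with $r=\max\{2,n/2\}$. Fractional and anisotropic Sobolev costs are included as well.
* The sufficient condition is also necessary for quadratic growth.
* Growth and a linear error bound hold as soon as the *densities* are close in $L^1$. The controls need not be close.

Both [2] and [17] use the abstract theory of Casas and Tröltzsch [9], which requires a second derivative that is bounded on $H$. For the $L^2$-cost this requirement can fail at stationary controls (Proposition 6.2), because the gradient of the adjoint state is unbounded. We treat this gradient by two different mechanisms. Away from the final time, it acts as a compact multiplier on the energy space, even where the PDF vanishes. Near the final time, the PDF is strictly positive, and stationarity splits the gradient term into a bounded part and a part of favourable sign. For Sobolev costs, the multiplier estimate is combined with bilinear interpolation.

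Several of our tools are known. Exact formulas for the cost increment underlie the classical verification argument and are used for FP problems in [7, 11]. The contradiction argument with normalized directions follows [6, 9], and the density of feasible critical directions is the polyhedricity property of [19, 20]. Growth in state neighbourhoods was obtained for semilinear equations in [4, 10]. The link between growth and error bounds is familiar from variational analysis [13].

We proceed as follows. Section 2 provides pointwise bounds for the PDF, and Section 3 contains the multiplier estimates. Section 4 deals with the cost increment and first-order conditions. The main theorem is proved in Section 5 and complemented by examples in Section 6. In Section 7, we turn to Brockett's averaged costs. Section 8 concludes.

### Notation and general assumptions

Let $n,m\ge1$, let $\Omega\subset\mathbb R^n$ be a bounded connected Lipschitz domain, and set $\Omega_\tau:=\,]0,\tau[\,\times\Omega$. Integrals without a domain are taken over $\Omega_T$, and $\|\cdot\|_s$ is the $L^s$-norm. We write
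$$W:=W(0,T):=L^2(0,T;H^1(\Omega))\cap H^1(0,T;H^1(\Omega)').$$
This space embeds continuously in $C([0,T];L^2(\Omega))$ and compactly in $L^2(\Omega_T)$, and $C^\infty(\overline{\Omega_T})$ is dense in it.

The functions $a,M,c,\alpha,\beta$ are bounded and measurable on $\Omega_T$, with $M$ of size $n\times m$. The matrix $a$ is symmetric, and $a\zeta\cdot\zeta\ge\theta|\zeta|^2$ for some $\theta>0$. The initial PDF $p_0$ is bounded and may vanish on part of $\Omega$. For bounded measurable $u^{\min},u^{\max}$, we put
$$U_{\rm ad}:=\{u\in L^\infty(\Omega_T)^m:\ u^{\min}_i\le u_i\le u^{\max}_i\text{ a.e., }i=1,\dots,m\},\qquad U^H_{\rm ad}:=U_{\rm ad}\cap H\neq\emptyset .$$
Constants $C$ never depend on controls from $U_{\rm ad}$.

For $\nu\in[2,4]$, let $\mathcal X:=L^2(0,T;L^\nu(\Omega))$, with dual $\mathcal X'=L^2(0,T;L^{\nu'}(\Omega))$. We use the same symbols for vector-valued functions. We assume one of the following.

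**(H1)** $H=L^2(\Omega_T)^m$ with its usual scalar product, $\nu=2$, and $\mathcal T\in L^2(\Omega)$.

**(H2)** $H$ embeds continuously in $\mathcal X$ for some $\nu\in[2,4]$. For $v,w\in H$, the componentwise median satisfies
$$\operatorname{med}(0,v,w)\in H,\qquad\|\operatorname{med}(0,v,w)\|_H\le C(\|v\|_H+\|w\|_H). \tag{1.3}$$
Moreover, $\mathcal T\in L^r(\Omega)$ with $r:=\nu/(\nu-2)$ if $\nu>2$. If $\nu=2$, then $\mathcal T\in C(\overline\Omega)$ and $r:=\infty$.

The median is a Lipschitz function that vanishes at the origin. Hence (1.3) holds in case (H1), and also for $H^s(\Omega_T)^m$ and $L^2(0,T;H^s(\Omega))^m$ with $0<s\le1$. By Sobolev's embedding, these last two spaces satisfy (H2) with $r=\max\{2,n/(2s)\}$. In particular, the setting of [17] is (H2) with $\nu=4$ and $r=2$.

## 2. Analysis of the Fokker–Planck problem

In this section, we bound the PDF from above and below, uniformly in the control. For $u\in U_{\rm ad}$, define
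$$\mathcal F[u](p,\psi):=\int_\Omega\big(a\nabla p-p\,b[u]\big)\cdot\nabla\psi\,\mathrm dx .$$
The state $p_u\in W$ is the solution of $\langle\dot p,\psi\rangle+\mathcal F[u](p,\psi)=0$ for all $\psi\in H^1(\Omega)$ and a.e. $t$, with $p(0)=p_0$.

The form $\mathcal F[u]$ is bounded and weakly coercive. Therefore this equation and its backward transpose are uniquely solvable in $W$, for data in $L^2(\Omega)$ and sources in $L^2(0,T;H^1(\Omega)')$, with estimates uniform in $u$. The homogeneous equations preserve nonnegativity, and $p_u(t)$ is a PDF. See Chapter 11 of [12] and Section 2 of [17].

We need the De Giorgi–Nash–Moser estimates up to the boundary.

**Theorem 2.1.** *Let $I$ be a bounded open interval and let $w\in W(I)$ satisfy*
$$\langle\dot w,\psi\rangle+\int_\Omega(a\nabla w-wb_1-f_1)\cdot\nabla\psi\,\mathrm dx=\int_\Omega(b_2\cdot\nabla w+f_0)\,\psi\,\mathrm dx,\qquad\psi\in H^1(\Omega),$$
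*with bounded measurable $a,b_1,b_2,f_0,f_1$ and uniformly elliptic $a$. Let $I'\subset I$ be a compact interval.*

*a) The function $w$ is Hölder continuous on $I'\times\overline\Omega$. Its exponent and norm are controlled by $\Omega,I,I'$, the ellipticity constant, the bounds of the coefficients and $\|w\|_{L^2(I\times\Omega)}$.*

*b) If $w\ge0$, $f_0=0$, $f_1=0$, and $\tau\in I$ satisfies $\tau<\min I'$, then $\max_{\overline\Omega}w(\tau)\le C\min_{I'\times\overline\Omega}w$. The constant depends only on $\Omega,I,I',\tau$, the ellipticity constant and the bounds of the coefficients.*

*Proof.* In interior cylinders, these are the local boundedness theorem, the Harnack inequality and the Hölder estimate of Aronson and Serrin [3].

Near a boundary point, $\Omega$ lies above the graph of a Lipschitz function $\chi$. The map $(x',x_n)\mapsto(x',x_n-\chi(x'))$ is bi-Lipschitz with Jacobian one, so it yields an equation of the same type in a half-cylinder. The test functions need not vanish on the flat part of the boundary. Thus the even reflection of $w$ solves an equation of the same type in the full cylinder, where the interior results apply.

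A finite covering gives a). Since $\Omega$ is connected, a finite chain of local Harnack inequalities gives b). ∎

To use this theorem at the ends of $[0,T]$, we extend the equations to $]-1,T+1[$ with $a$ equal to the identity and, unless stated otherwise, all other coefficients zero. Solutions are continued in their direction of evolution by solving the extended equation. In the opposite direction, we specify the continuation when it is needed.

**Corollary 2.2.** *There are constants $0<p_*\le P$ such that, for all $u\in U_{\rm ad}$,*
$$0\le p_u\le P\ \text{ on }\Omega_T,\qquad p_u\ge p_*\ \text{ on }[T/2,T]\times\Omega .$$
*If $\operatorname{ess\,inf}p_0>0$, then $p_u$ has a uniform positive lower bound on all of $\Omega_T$.*

*Proof.* Let $\pi_u$ solve (1.1) with initial value $1$, and continue it by $1$ for $t<0$. Theorem 2.1 gives $C^{-1}\le\pi_u\le C$ on $\Omega_T$. By comparison,
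$$(\operatorname{ess\,inf}p_0)\,\pi_u\le p_u\le\|p_0\|_\infty\,\pi_u .$$
This proves the first and last assertions. The remaining one follows from Theorem 2.1 b) with $\tau=T/4$, because $\max p_u(T/4)\ge1/|\Omega|$. ∎

## 3. An inhomogeneous Fokker–Planck problem and its adjoint

Next, we estimate products of a solution of the inhomogeneous FP problem with the gradient of an adjoint state. For $u\in U_{\rm ad}$ and $f\in L^2(\Omega_T)^n$, let $y=\mathcal K_uf\in W$ solve
$$\langle\dot y,\psi\rangle+\mathcal F[u](y,\psi)=\int_\Omega f\cdot\nabla\psi\,\mathrm dx,\quad\psi\in H^1(\Omega),\qquad y(0)=0. \tag{3.1}$$

**Lemma 3.1.** *We have*
$$\|\mathcal K_uf\|_W\le C\|f\|_2,\qquad\|\mathcal K_uf\|_{L^\infty(0,T;L^4)}\le C\|f\|_{L^2(0,T;L^4)} .$$
*If $f$ is bounded, then $\mathcal K_uf$ is Hölder continuous on $\overline{\Omega_T}$, uniformly in $u$ and in $f$ from bounded subsets of $L^\infty$.*

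*Proof.* The first bound is the energy estimate. The last assertion follows from Theorem 2.1 a) after continuing $y$ by zero for $t<0$.

For bounded $f$, we may therefore test (3.1) with $y^3$. Young's inequality gives
$$\frac{\mathrm d}{\mathrm dt}\|y(t)\|_4^4\le C\|y(t)\|_4^4+C\|y(t)\|_4^2\,\|f(t)\|_4^2 .$$
By Grönwall's lemma, $\sup_t\|y(t)\|_4^4\le C\sup_t\|y(t)\|_4^2\,\|f\|^2_{L^2(0,T;L^4)}$. General $f$ are reached by density. ∎

*Remark.* Consider a smooth compactly supported solution of (3.1) for the heat operator, and rescale it parabolically. This shows that $\|y\|_\infty$ cannot be bounded by $C(\|f\|_s+\|y\|_s)$ when $s<n+2$. The exponent in Theorem 3.2 of [17] thus has to be raised. We use neither that theorem nor its consequences.

The adjoint equation with control $u$ and source $R$ is
$$-\langle\dot q,\psi\rangle+\mathcal F[u](\psi,q)=\int_\Omega R\,\psi\,\mathrm dx,\qquad\psi\in H^1(\Omega). \tag{3.2}$$
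The following Caccioppoli-type estimate involves no integrability of $\nabla q$ beyond $L^2$.

**Lemma 3.2.** *(Multiplier estimate) Let $q\in W$ solve (3.2) with $u\in U_{\rm ad}$ and bounded $R$, and let $0<\tau\le T$. Suppose that $|q-\varphi|\le\eta$ on $\Omega_\tau$, where $\varphi$ is Lipschitz continuous on $\overline{\Omega_\tau}$ with constant $L$. Then, for all $y\in W$,*
$$\|y\nabla q\|_{L^2(\Omega_\tau)}\le C\eta\|y\|_W+C\big(\eta+L+\|R\|_\infty\big)\|y\|_2 .$$

*Proof.* By density and Fatou's lemma, we may assume $y\in C^\infty(\overline{\Omega_T})$. Put
$$w:=q-\varphi,\qquad E:=\|y\nabla q\|_{L^2(\Omega_\tau)},\qquad Y:=\|y\|_W,\qquad Z:=\|y\|_2 .$$
Testing (3.2) with $wy^2$ gives
$$\int_{\Omega_\tau}y^2a\nabla q\cdot\nabla q=\int_0^\tau\langle\dot w,wy^2\rangle+\int_{\Omega_\tau}\Big(y^2a\nabla q\cdot\nabla\varphi-2wy\,a\nabla q\cdot\nabla y+\big(R+\partial_t\varphi+b[u]\cdot\nabla q\big)wy^2\Big).$$
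The last integral is at most $C\big((L+\eta)EZ+\eta EY+\eta(L+\|R\|_\infty)Z^2\big)$.

Since $wy\in W(0,\tau)$, we have
$$\int_0^\tau\langle\dot w,wy^2\rangle=\frac12\Big[\|wy\|^2_{L^2(\Omega)}\Big]_0^\tau-\int_0^\tau\langle\dot y,w^2y\rangle .$$
Moreover, $\|w^2y\|_{L^2(0,\tau;H^1)}\le C\eta^2Y+C\eta(E+LZ)$. Altogether,
$$\theta E^2\le C\Big(\eta^2Y^2+\eta EY+\eta LYZ+(L+\eta)EZ+\eta(L+\|R\|_\infty)Z^2\Big).$$
As $E$ is finite, Young's inequality proves the claim. ∎

**Theorem 3.3.** *(Bilinear estimate) Let $\nu\in[2,4]$, and let $r=\nu/(\nu-2)$, with $r=\infty$ for $\nu=2$. Let $u,\tilde u\in U_{\rm ad}$, and let $q$ solve (3.2) with control $u$, source $R=0$ and $q(T)=q_T\in L^r(\Omega)$. Then*
$$\|(\mathcal K_{\tilde u}f)\,\nabla q\|_{\mathcal X'}\le C\|q_T\|_r\,\|f\|_{\mathcal X}.$$

*Proof.* Let $\nu=2$. Constants solve the homogeneous equation (3.2), so $|q|\le\|q_T\|_\infty$. The claim follows from Lemma 3.1 and from Lemma 3.2 with $\varphi=0$ and $\tau=T$.

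For $\nu=4$, Hölder's inequality and Lemma 3.1 give
$$\|(\mathcal K_{\tilde u}f)\nabla q\|_{L^2(0,T;L^{4/3})}\le\|\mathcal K_{\tilde u}f\|_{L^\infty(0,T;L^4)}\|\nabla q\|_2\le C\|f\|_{L^2(0,T;L^4)}\|q_T\|_2 .$$

A bilinear map that is bounded on two triples of spaces is bounded on the corresponding complex interpolation spaces (Theorem 4.4.1 of [5]). We apply this to the complexification of $(q_T,f)\mapsto(\mathcal K_{\tilde u}f)\nabla q$, with parameter $\vartheta\in\,]0,1[$. By Theorems 5.1.1 and 5.1.2 of [5], the resulting exponents are
$$\frac1r=\frac\vartheta2,\qquad\frac1\nu=\frac12-\frac\vartheta4,\qquad\frac1{\nu'}=\frac12+\frac\vartheta4,$$
as required. The interpolated map is still the pointwise product, since that product is continuous from $L^2(\Omega)\times L^2(\Omega_T)^n$ to $L^1(\Omega_T)^n$. ∎

## 4. The ensemble optimal control problem and first-order conditions

We now minimize the reduced functional $\hat J(u):=J(p_u,u)$ over $U^H_{\rm ad}$. Let $q_u\in W$ solve (3.2) with $R=\mathcal R[u]$ and $q_u(T)=\mathcal T$. Put
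$$g_u:=\alpha+M^\top\nabla q_u,\qquad\hat J'(u)v:=\int p_u\,g_u\cdot v+\gamma\langle u,v\rangle_H .$$
The functions $g_u$ are bounded in $L^2(\Omega_T)^m$, and $\hat J'(u)\in H'$.

**Lemma 4.1.** *(Increment formula) Let $u,w\in U^H_{\rm ad}$ and $v:=w-u$. Then*
$$p_w-p_u=\mathcal K_u(p_wMv),\qquad\|p_w-p_u\|_W\le C\|v\|_2, \tag{4.1}$$
$$\hat J(w)-\hat J(u)=\hat J'(u)v+\int(p_w-p_u)\,g_u\cdot v+\frac\gamma2\|v\|_H^2. \tag{4.2}$$

*Proof.* We have
$$\langle\dot p_w,\psi\rangle+\mathcal F[u](p_w,\psi)=\int_\Omega p_wMv\cdot\nabla\psi\,\mathrm dx .$$
With Corollary 2.2, this gives (4.1). Next, test this equation with $q_u$, test the adjoint equation with $p_w$, and subtract. The result is
$$\int\mathcal R[w]\,p_w+\int_\Omega\mathcal T\,p_w(T)\,\mathrm dx=\int_\Omega p_0\,q_u(0)\,\mathrm dx+\int p_w\,g_u\cdot v .$$
Subtracting the same identity for $w=u$ yields (4.2). ∎

In particular, $\hat J$ is continuous on $U^H_{\rm ad}$ in the norm of $H$. Whenever the integral converges absolutely, we write
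$$\hat J''(u)v^2:=2\int z_v\,g_u\cdot v+\gamma\|v\|_H^2,\qquad z_v:=\mathcal K_u(p_uMv). \tag{4.3}$$
Let $v$ belong to the cone of feasible directions $S_u:=\{\lambda(w-u):\lambda>0,\ w\in U^H_{\rm ad}\}$. Then $v$ is bounded, and (4.1) shows that $(p_{u+tv}-p_u)/t\to z_v$ in $L^2$. Hence
$$\hat J(u+tv)=\hat J(u)+t\hat J'(u)v+\frac{t^2}2\hat J''(u)v^2+o(t^2),\qquad t\downarrow0. \tag{4.4}$$
Thus $\hat J'$ and $\hat J''$ are the usual derivatives. (The sign of $\nabla q_u$ in $g_u$ is dictated by (4.1) and differs from the one printed in [17].)

For $\xi\in H$, we call $u\in U^H_{\rm ad}$ *$\xi$-stationary* if
$$\hat J'(u)(w-u)\ge\langle\xi,w-u\rangle_H\qquad\text{for all }w\in U^H_{\rm ad}.$$
We call $u$ *stationary* if this holds with $\xi=0$. The critical cone of a stationary control is
$$C_u:=\{v\in\overline{S_u}^{\,H}:\ \hat J'(u)v=0\}.$$

In case (H1), the function $g_u$ is too singular near $t=T$ for our purposes. We therefore introduce
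$$\hat g_u:=\begin{cases}-\gamma u/p_u&\text{in case (H1), for }t>T/2,\\ g_u&\text{otherwise.}\end{cases}$$
The next lemma shows that stationarity permits this replacement.

**Lemma 4.2.** *Let $\kappa:=p_*/P$. If $u$ is $\xi$-stationary, $w\in U^H_{\rm ad}$ and $v:=w-u$, then*
$$\hat J(w)-\hat J(u)\ge\kappa\big(\hat J'(u)v-\langle\xi,v\rangle_H\big)-\kappa^{-1}\|\xi\|_H\|v\|_H+\int(p_w-p_u)\,\hat g_u\cdot v+\frac\gamma2\|v\|_H^2. \tag{4.5}$$
*If $u$ is stationary and $v\in C_u$, then $g_u\cdot v=\hat g_u\cdot v$ a.e.*

*Proof.* In case (H2), the claims follow from (4.2) and $\kappa\le1$.

Assume (H1), and put $d:=p_ug_u+\gamma u-\xi$. For every measurable set $A$, the control $u+\mathbf 1_Av$ is admissible. Therefore $d\cdot v\ge0$ a.e.

For $t>T/2$, we have $g_u=\hat g_u+(d+\xi)/p_u$. Let $\omega:=1$ for $t\le T/2$ and $\omega:=p_w/p_u$ for $t>T/2$. Then (4.2) becomes
$$\hat J(w)-\hat J(u)=\int\omega\,(d+\xi)\cdot v+\int(p_w-p_u)\,\hat g_u\cdot v+\frac\gamma2\|v\|_2^2 .$$
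By Corollary 2.2, $\kappa\le\omega\le\kappa^{-1}$. This proves (4.5).

Finally, let $\xi=0$ and $v\in C_u$. The inequality $d\cdot v\ge0$ passes to the closure of $S_u$, and $\int d\cdot v=0$. Hence $d\cdot v=0$ a.e., which is the last claim. ∎

## 5. Second-order analysis

In this section, $\bar u$ is a stationary control, $\bar p:=p_{\bar u}$ and $\mathcal K:=\mathcal K_{\bar u}$. We begin with the compactness property on which the analysis rests.

**Lemma 5.1.** *a) For every $\eta>0$ there is $C_\eta$ such that*
$$\|(\mathcal Kf)\,\hat g_u\|_{\mathcal X'}\le\eta\|f\|_{\mathcal X}+C_\eta\|\mathcal Kf\|_2\qquad\text{for all }u\in U_{\rm ad},\ f\in\mathcal X .$$

*b) If $u_k\in U_{\rm ad}$, $u_k\to\bar u$ in $L^2$ and $f_k\rightharpoonup f$ in $\mathcal X$, then $(\mathcal Kf_k)\,\hat g_{u_k}\to(\mathcal Kf)\,\hat g_{\bar u}$ strongly in $\mathcal X'$.*

*Proof.* STEP 1: Consider a family of solutions $q$ of (3.2), with uniformly bounded sources, that is bounded in a Hölder space on $\overline{\Omega_\tau}$. The functions
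$$\varphi(\zeta):=\inf_{\zeta'\in\overline{\Omega_\tau}}\big(q(\zeta')+L|\zeta-\zeta'|\big)$$
are $L$-Lipschitz. As $L\to\infty$, they converge to $q$ uniformly on $\overline{\Omega_\tau}$, and uniformly over the family. By Lemmas 3.1 and 3.2, for every $\eta>0$ we obtain, uniformly over the family,
$$\|(\mathcal Kf)\nabla q\|_{L^2(\Omega_\tau)}\le\eta\|f\|_2+C_\eta\|\mathcal Kf\|_2 . \tag{5.1}$$

STEP 2: Assume (H1). By Theorem 2.1 a) in reversed time, the functions $q_u$ are uniformly Hölder continuous on $[0,T/2]\times\overline\Omega$. So (5.1) holds with $\tau=T/2$. For $t>T/2$, the functions $\hat g_u$ are uniformly bounded by Corollary 2.2. This proves a).

Assume (H2). Write $\mathcal T=\mathcal T_1+\mathcal T_2$ with $\mathcal T_1\in C^\infty(\overline\Omega)$ and $\|\mathcal T_2\|_r\le\eta$. Split $q_u=q^1_u+q^2_u$, where $q^1_u$ has the data $(\mathcal R[u],\mathcal T_1)$ and $q^2_u$ has the data $(0,\mathcal T_2)$. Theorem 3.3 gives
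$$\|(\mathcal Kf)\nabla q_u^2\|_{\mathcal X'}\le C\eta\|f\|_{\mathcal X}.$$
Continue $q^1_u$ by $\mathcal T_1$ for $t>T$, where it solves the extended equation with $f_1=\nabla\mathcal T_1$. By Theorem 2.1 a), the functions $q^1_u$ are uniformly Hölder continuous on $\overline{\Omega_T}$. So (5.1) holds for them with $\tau=T$. Since $\mathcal X\subset L^2\subset\mathcal X'$ and $\eta$ is arbitrary, a) follows.

STEP 3: We prove b). The difference $q_{u_k}-q_{\bar u}$ solves (3.2) with control $u_k$, terminal value zero and source $g_{\bar u}\cdot(u_k-\bar u)$. This source tends to zero in $L^2$ by dominated convergence. Hence $g_{u_k}\to g_{\bar u}$ in $L^2$. By (4.1) and Corollary 2.2, also $\hat g_{u_k}\to\hat g_{\bar u}$ in $L^2$.

If $f$ is bounded, then so is $\mathcal Kf$, and therefore $(\mathcal Kf)(\hat g_{u_k}-\hat g_{\bar u})\to0$ in $\mathcal X'$. By a), these linear maps of $f$ are uniformly bounded from $\mathcal X$ to $\mathcal X'$. By density, the convergence holds for all $f\in\mathcal X$.

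Finally, $\mathcal K(f_k-f)\rightharpoonup0$ in $W$, hence $\mathcal K(f_k-f)\to0$ in $L^2$. Thus a) yields
$$\limsup_k\|(\mathcal K(f_k-f))\,\hat g_{u_k}\|_{\mathcal X'}\le C\eta$$
for every $\eta>0$. ∎

By Lemmas 4.2 and 5.1, the integral in (4.3) converges absolutely for $u=\bar u$ and all $v\in C_{\bar u}$. Moreover,
$$\hat J''(\bar u)v^2=\gamma\|v\|_H^2+Q(v)\quad\text{on }C_{\bar u},\qquad\text{where }Q(v):=2\int z_v\,\hat g_{\bar u}\cdot v, \tag{5.2}$$
and $Q$ is weakly sequentially continuous on $H$. With the convention $\inf\emptyset=+\infty$, we define
$$\mu:=\min\Big\{\gamma,\ \inf\big\{\hat J''(\bar u)v^2:\ v\in C_{\bar u},\ \|v\|_H=1\big\}\Big\}.$$

**Lemma 5.2.** *The set $S_{\bar u}\cap C_{\bar u}$ is dense in $C_{\bar u}$.*

*Proof.* We give the lattice argument, *cf.* [19, 20]. Say that $w$ lies between $0$ and $v$ if this is true a.e. for each component. If $v\in S_{\bar u}$ and $w\in H$ lies between $0$ and $v$, then $w\in S_{\bar u}$, because the constraints are boxes.

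The closure $\overline{S_{\bar u}}$ has the same property. Indeed, let $v_k\in S_{\bar u}$ converge to $v$. The functions $\operatorname{med}(0,w,v_k)\in S_{\bar u}$ are bounded in $H$ by (1.3) and converge to $w$ in $L^2$. They thus converge weakly in $H$, and the convex set $\overline{S_{\bar u}}$ is weakly closed.

Now let $v\in C_{\bar u}$, take $v_k$ as above, and put $w_k:=\operatorname{med}(0,v,v_k)$. Then $w_k\in S_{\bar u}$ and $w_k\rightharpoonup v$. Since $v-w_k$ lies between $0$ and $v$, it belongs to $\overline{S_{\bar u}}$. The numbers $\hat J'(\bar u)w_k$ and $\hat J'(\bar u)(v-w_k)$ are therefore nonnegative, and their sum is zero. Hence $w_k\in S_{\bar u}\cap C_{\bar u}$. This set is convex, so Mazur's lemma completes the proof. ∎

**Proposition 5.3.** *Let $\lambda>0$ and $\delta<\mu$. There is $\varepsilon>0$ such that, for all $u\in U^H_{\rm ad}$ with $\|p_u-\bar p\|_1\le\varepsilon$, and for both $g=\hat g_{\bar u}$ and $g=\frac12(\hat g_{\bar u}+\hat g_u)$,*
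$$\lambda\hat J'(\bar u)(u-\bar u)+\int(p_u-\bar p)\,g\cdot(u-\bar u)+\frac\gamma2\|u-\bar u\|_H^2\ge\frac\delta2\|u-\bar u\|_H^2 .$$

*Proof.* Suppose that the inequality fails for controls $u_k$ and corresponding choices $g_k$, where $p_k:=p_{u_k}\to\bar p$ in $L^1$. By Corollary 2.2, this convergence also holds in $L^2$. Put
$$\rho_k:=\|u_k-\bar u\|_H>0,\qquad h_k:=(u_k-\bar u)/\rho_k,\qquad f_k:=p_kMh_k .$$
The sequence $(f_k)$ is bounded in $\mathcal X$, and $\mathcal Kf_k=(p_k-\bar p)/\rho_k$ by (4.1). Thus
$$\frac{2\lambda}{\rho_k}\hat J'(\bar u)h_k+2\int(\mathcal Kf_k)\,g_k\cdot h_k+\gamma<\delta, \tag{5.3}$$
where the first term is nonnegative.

STEP 1: We claim that $\rho_k\to0$. Otherwise, $\|\mathcal Kf_k\|_2\to0$ along a subsequence. By Lemma 5.1 a), the integral in (5.3) then tends to zero along that subsequence. This gives $\gamma\le\delta$, contrary to $\delta<\mu\le\gamma$.

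STEP 2: After passing to a subsequence, $h_k\rightharpoonup h$ in $H$ with $\|h\|_H\le1$, and $p_k\to\bar p$ a.e. Since the $p_k$ are uniformly bounded, $f_k\rightharpoonup\bar pMh$ in $\mathcal X$. By Step 1 and Lemma 5.1 b), the second term in (5.3) converges to $Q(h)$.

Consequently, $0\le\hat J'(\bar u)h_k\le C\rho_k\to0$. As $h_k\in S_{\bar u}$, we find $h\in C_{\bar u}$. Now (5.2) and (5.3) give
$$\delta\ge\gamma+Q(h)=\hat J''(\bar u)h^2+\gamma\big(1-\|h\|_H^2\big)\ge\mu,$$
which is a contradiction. ∎

We can now state the main result.

**Theorem 5.4.** *(No-gap second-order conditions) Let $n\ge1$, and let the general assumptions hold with (H1) or (H2).*

*a) Every local minimizer $\bar u$ of $\hat J$ on $U^H_{\rm ad}$ with respect to $\|\cdot\|_H+\|\cdot\|_\infty$ is stationary and satisfies $\hat J''(\bar u)v^2\ge0$ for all $v\in C_{\bar u}$.*

*b) For a stationary control $\bar u$, the following statements are equivalent.*

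*(i) $\hat J''(\bar u)v^2>0$ for all $v\in C_{\bar u}\setminus\{0\}$.*

*(ii) $\mu>0$, that is, $\hat J''(\bar u)$ is coercive on $C_{\bar u}$.*

*(iii) There are $\delta,\varepsilon>0$ such that*
$$\hat J(u)\ge\hat J(\bar u)+\frac\delta2\|u-\bar u\|_H^2 \tag{5.4}$$
*for all $u\in U^H_{\rm ad}$ with $\|u-\bar u\|_H+\|u-\bar u\|_\infty\le\varepsilon$.*

*(iv) There are $\delta,\varepsilon>0$ such that (5.4) holds for all $u\in U^H_{\rm ad}$ with $\|p_u-\bar p\|_{L^1(\Omega_T)}\le\varepsilon$.*

*(v) The control $\bar u$ is a local minimizer with respect to $\|\cdot\|_H$, and there are $C,\varepsilon>0$ such that, for all $\xi\in H$, every $\xi$-stationary $u$ with $\|p_u-\bar p\|_{L^1(\Omega_T)}\le\varepsilon$ satisfies*
$$\|u-\bar u\|_H\le C\|\xi\|_H .$$

*c) If these statements hold, every $\delta\in\,]0,\mu[$ can be used in (iv). If $\mu<\gamma$, no $\delta>\mu$ can be used in (iii).*

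*Proof.* STEP 1: *Necessity.* Suppose that (5.4) holds with some $\delta\ge0$ in a neighbourhood as in (iii). Elements of $S_{\bar u}$ are bounded, so (4.4) shows that $\bar u$ is stationary. It also gives
$$\hat J''(\bar u)v^2\ge\delta\|v\|_H^2\qquad\text{for }v\in S_{\bar u}\cap C_{\bar u}.$$
By (5.2) and Lemma 5.2, this inequality extends to $C_{\bar u}$. We have proved a), the implication (iii) ⇒ (i), and the second part of c).

STEP 2: *(i) ⇒ (ii).* Suppose that $\mu\le0$. Choose unit vectors $v_k\in C_{\bar u}$ with $\hat J''(\bar u)v_k^2\to\mu$ and $v_k\rightharpoonup v\in C_{\bar u}$. By (5.2), $Q(v)=\mu-\gamma<0$, so $v\ne0$. On the other hand,
$$\hat J''(\bar u)v^2=\gamma\|v\|_H^2+\mu-\gamma\le0 .$$
This contradicts (i).

STEP 3: *(ii) ⇒ (iv) ⇒ (iii).* Let $0<\delta<\mu$. Apply (4.5) at $\bar u$ with $\xi=0$, and then Proposition 5.3 with $\lambda=\kappa$ and $g=\hat g_{\bar u}$. This gives (iv) and the first part of c). By (4.1), statement (iv) implies (5.4) in an $H$-neighbourhood of $\bar u$, and hence (iii).

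STEP 4: *(ii) ⇒ (v).* Local minimality was shown in Step 3. Let $u$ be $\xi$-stationary and put $v:=u-\bar u$. Use (4.5) once at $\bar u$ and once at $u$, add the two inequalities, and drop a nonnegative term. We obtain
$$\kappa^{-1}\|\xi\|_H\|v\|_H\ge\kappa\hat J'(\bar u)v+\int(p_u-\bar p)(\hat g_{\bar u}+\hat g_u)\cdot v+\gamma\|v\|_H^2 .$$
Fix $0<\delta<\mu$. By Proposition 5.3 with $\lambda=\kappa/2$, the right-hand side is at least $\delta\|v\|_H^2$ when $\|p_u-\bar p\|_1$ is small. Hence (v) holds with $C=1/(\kappa\delta)$.

STEP 5: *(v) ⇒ (iii).* Let $\bar u$ minimize $\hat J$ on the intersection $\mathcal B$ of $U^H_{\rm ad}$ with a closed $H$-ball centred at $\bar u$. If (iii) fails, there are $u_k\in\mathcal B$ with
$$0<\rho_k:=\|u_k-\bar u\|_H\to0,\qquad\hat J(u_k)<\hat J(\bar u)+\rho_k^2/k .$$
The set $\mathcal B$ is complete and $\hat J$ is continuous on it. Ekeland's principle [14] provides $w_k\in\mathcal B$ with $\|w_k-u_k\|_H\le\rho_k/2$ that minimizes $\hat J+(2\rho_k/k)\|\cdot-w_k\|_H$ on $\mathcal B$.

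For large $k$, the point $w_k$ lies in the open ball. Then (4.4) gives
$$\hat J'(w_k)(w-w_k)+\frac{2\rho_k}k\|w-w_k\|_H\ge0\qquad\text{for all }w\in U^H_{\rm ad}.$$
By the sum rule for convex subdifferentials, $w_k$ is $\xi_k$-stationary for some $\xi_k$ with $\|\xi_k\|_H\le2\rho_k/k$. Since $p_{w_k}\to\bar p$ by (4.1), statement (v) yields
$$\rho_k/2\le\|w_k-\bar u\|_H\le2C\rho_k/k .$$
This is impossible for large $k$. ∎

**Corollary 5.5.** *Let $\bar u$ be stationary and satisfy (i). There are $N\in\mathbb N$ and $\delta,\varepsilon>0$ with the following property. If $u\in U^H_{\rm ad}$ and*
$$\Big|\int(p_u-\bar p)\,\pi\Big|\le\varepsilon\qquad\text{for all monomials }\pi(t,x)\text{ of degree at most }N,$$
*then (5.4) holds, and $u$ is stationary only if $u=\bar u$.*

*Proof.* The states are bounded in $W$, hence relatively compact in $L^2(\Omega_T)$. Polynomials are dense in that space. So any sequence of states whose moments all converge to those of $\bar p$ converges to $\bar p$ in $L^1$. For large $N$ and small $\varepsilon$, the moment conditions therefore imply the conditions on $\|p_u-\bar p\|_1$ in (iv) and (v). Apply these statements with $\xi=0$. ∎

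## 6. Two examples

We show that condition (i) is not automatic, and that the second derivative can be unbounded on $H$. Let $\Omega=\,]-\pi,\pi[^n$ and $m=n$, let $a$ and $M$ be the identity, and let $p_0\equiv1/|\Omega|$. In both examples we choose $c=-\bar u$, so that $b[\bar u]=0$ and $\bar p\equiv p_0$. For $V\in C_c^\infty(\Omega_T)^n$, a direct computation shows that
$$z:=\operatorname{div}V,\quad v:=(\nabla z-\partial_tV)/p_0\qquad\Longrightarrow\qquad z_v=z. \tag{6.1}$$

**Example 6.1.** Let $n=1$, $H=L^2(\Omega_T)$ and $k\in\mathbb R$. Take $\bar u\equiv k$, the bounds $k\pm1$, and the data $\alpha=-\gamma k/p_0$, $\beta=-\alpha k$, $\mathcal T=0$. Then $q_{\bar u}=0$, $\hat J'(\bar u)=0$ and $C_{\bar u}=H$. Moreover,
$$\hat J''(\bar u)v^2=\gamma\|v\|_2^2-\frac{2\gamma k}{p_0}\int z_v\,v .$$
The last integral is a bounded quadratic form that does not depend on $k$. For $v$ as in (6.1), it equals $-p_0^{-1}\int\partial_xV\,\partial_tV$, which takes both signs. Hence (i) holds for small $|k|$. For large $|k|$, the stationary control $\bar u$ is not a local minimizer.

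**Proposition 6.2.** *Let $H=L^2(0,T;H^s(\Omega))^n$ with $s\in\{0,1\}$, and let $2\le r<\infty$ satisfy $2sr<n$. Take $\alpha=0$, $\beta=0$ and the bounds $\pm1$. There are $\mathcal T\in L^r(\Omega)$, a bounded $c$ and a stationary control $\bar u$ such that*
$$\sup\big\{|\hat J''(\bar u)v^2|:\ v\in C_c^\infty(\Omega_T)^n,\ \|v\|_H\le1\big\}=\infty .$$

*Proof.* Given $\mathcal T\in L^r(\Omega)$, let $q$ solve the backward Neumann heat equation with $q(T)=\mathcal T$. Let $\bar u$ minimize $\int p_0\nabla q\cdot u+\frac\gamma2\|u\|_H^2$ over $U^H_{\rm ad}$, and set $c=-\bar u$. Then $q_{\bar u}=q$, the control $\bar u$ is stationary, and
$$\hat J''(\bar u)v^2=\gamma\|v\|_H^2+2\ell_v(\mathcal T),\qquad\ell_v(\mathcal T):=\int z_v\nabla q\cdot v .$$
Here $z_v$ does not depend on $\mathcal T$, and $\ell_v$ is a continuous linear functional on $L^r(\Omega)$. If the claim were false, the uniform boundedness principle would give
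$$|\ell_v(\mathcal T)|\le C\|\mathcal T\|_r\|v\|_H^2 . \tag{6.2}$$

Take $V\in C_c^\infty(]-1,0[\,\times\mathbb R^n)^n$ and define $z,v$ as in (6.1). For small $\rho>0$, put
$$v_\rho(t,x):=v\Big(\frac{t-T}{\rho^2},\frac x\rho\Big),\qquad q_\rho(t,x):=\rho^n\sum_{j\in\mathbb Z^n}\Gamma(\rho^2+T-t,\,x+2\pi j),$$
where $\Gamma$ is the heat kernel. Then $q_\rho$ solves the backward Neumann problem, and $z_{v_\rho}(t,x)=\rho\,z((t-T)/\rho^2,x/\rho)$. A change of variables gives
$$\|q_\rho(T)\|_r\le C\rho^{n/r},\qquad\|v_\rho\|_H^2\le C\rho^{n+2-2s},\qquad\ell_{v_\rho}(q_\rho(T))=\rho^{n+2}\big(I+o(1)\big).$$
Here, with $\Gamma$ evaluated at $(1-t,x)$ and integration over $]-1,0[\,\times\mathbb R^n$,
$$p_0I=-\frac12\iint z^2\Delta\Gamma-\iint z\,\nabla\Gamma\cdot\partial_tV .$$
Since $n/r>2s$, estimate (6.2) forces $I=0$.

Now choose $V(t,x)=V_0(t,x/\lambda)$ with $\operatorname{div}V_0\not\equiv0$ and small $\lambda>0$. Because $\Delta\Gamma(1-t,0)<0$, the first term in $p_0I$ is at least a positive multiple of $\lambda^{n-2}$. The second is $O(\lambda^{n-1})$. Hence $I>0$, a contradiction. ∎

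For $s=0$, the proposition shows that assumption (A1) of Theorem 7.2 in [17], with $L^2$ in place of $H^1$, can fail in every dimension. Theorem 5.4 nevertheless applies. For $s=1$ and $n\ge5$, it shows that $r=n/2$ is the smallest exponent that guarantees a bounded second derivative on $L^2(0,T;H^1(\Omega))^n$.

## 7. Extension to Brockett's ensemble control problems

In Brockett's formulation, the control cost is averaged as well. With $\gamma_1,\gamma_2>0$, $\mathrm D=(\partial_t,\nabla)$ and $e(v,w):=\gamma_1v\cdot w+\gamma_2\mathrm Dv\cdot\mathrm Dw$, the functional is
$$\hat J_1(u):=\int\Big(\mathcal R[u]+\frac12e(u,u)\Big)p_u+\int_\Omega\mathcal T\,p_u(T)\,\mathrm dx .$$

If the controls depend on time only, conservation of mass turns the averaged cost into a squared norm on $H^1(0,T)^m$. This space satisfies (H2) with $\nu=4$. So Theorem 5.4 applies in every dimension with $\mathcal T\in L^2(\Omega)$.

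For space-time controls in $H=H^1(\Omega_T)^m$, Section 8 of [17] discusses $\hat J_1$ for $n\le3$, assuming a uniform lower bound for the states. Corollary 2.2 derives such a bound from $\operatorname{ess\,inf}p_0>0$. The next result holds in every dimension, but it requires additional regularity of the reference control.

**Theorem 7.1.** *Let $H=H^1(\Omega_T)^m$, $\operatorname{ess\,inf}p_0>0$ and $\mathcal T\in L^r(\Omega)$ with $r=\max\{2,n/2\}$. Let $\bar u\in U^H_{\rm ad}\cap W^{1,\infty}(\Omega_T)^m$. Then Theorem 5.4 a) and the equivalence of (i)–(iv) hold for $\hat J_1$ at $\bar u$, with the derivatives given in (7.1) below.*

*Proof.* By Corollary 2.2, $\langle v,w\rangle_H:=\int\bar p\,e(v,w)$ is an equivalent scalar product on $H$. Let $\hat J$ be the functional (1.2) with this scalar product, with $\gamma=1$, and with $\beta$ replaced by the bounded function $\beta+\frac12e(\bar u,\bar u)$. Then (H2) holds. Writing $v=u-\bar u$ and $y=p_u-\bar p$, we have
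$$\hat J_1(u)-\hat J_1(\bar u)=\hat J(u)-\hat J(\bar u)+\int y\,e(\bar u,v)+\frac12\int y\,e(v,v).$$

By (4.1) and Lemma 3.1, the functions $y$ are uniformly Hölder continuous on $\overline{\Omega_T}$. Therefore $\|y\|_\infty\to0$ as $\|y\|_1\to0$, and the last term is then $o(\|v\|_H^2)$. It follows that (4.4) holds for $\hat J_1$ at $\bar u$, with
$$\hat J_1'(\bar u)=\hat J'(\bar u),\qquad\hat J_1''(\bar u)v^2=\hat J''(\bar u)v^2+2\int z_v\,e(\bar u,v). \tag{7.1}$$

Since $\mathrm D\bar u$ is bounded, $|\int y\,e(\bar u,v)|\le C\|y\|_2\|v\|_H$. By compactness of $\mathcal K$ in $L^2$, we also have
$$\int(\mathcal Kf_k)\,e(\bar u,h_k)\to\int(\mathcal Kf)\,e(\bar u,h)$$
whenever $f_k\rightharpoonup f$ in $\mathcal X$ and $h_k\rightharpoonup h$ in $H$. These two properties imply, for the additional term, what Lemma 5.1 provided for $\int y\,g_{\bar u}\cdot v$. Hence (5.2) and Proposition 5.3 with $g=g_{\bar u}$ remain valid after adding it.

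Steps 1–3 in the proof of Theorem 5.4 now apply, with (4.2) in place of (4.5). In Step 3, the remainder $\frac12\int y\,e(v,v)$ is absorbed by decreasing $\delta$ and $\varepsilon$. ∎

## 8. Conclusion

Quadratic growth in FP ensemble control problems with box constraints was characterized by positivity of the second derivative on the critical cone. The characterization holds in all dimensions, for the $L^2$-cost under (H1) and for Sobolev costs under (H2). Growth and a linear error bound were obtained in a neighbourhood defined by the densities alone. For averaged gradient costs with space-time controls, the characterization of growth was proved for Lipschitz reference controls and initial densities bounded away from zero. Whether these two restrictions can be removed remains open.
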